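\documentclass[12pt,oneside]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Min}{\boldsymbol{Min}}
\newcommand{\Max}{\boldsymbol{Max}}

\numberwithin{equation}{section}

\begin{document}

\title{Expansion Paths of Individually Quasi-Leontief Utility Functions: Two Factors and Three.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} An isotone function $u$ on a product of partially ordered sets is individually regular quasi-Leontief if every nonempty upper level set of every partial function has a smallest element; an expansion path is an isotone map which assigns to each level $\lambda$ a minimal point of $\{u\geqslant\lambda\}$. With one factor the efficient points form such a path. With several factors, Briec, Liang and Horvath obtained efficient points one level at a time. We determine which sets of levels can be treated at once. With two factors, one of them a complete lattice, each point $x$ dominates a path defined at all levels up to $u(x)$. With three factors, we construct a Lipschitz function of this class on $[0,1]^3$, arbitrarily close to $\min\{x_1,x_2,x_3\}$, whose values on any chain of efficient points form a nowhere dense set. This is sharp: a continuous isotone function on a cube has an expansion path over every nowhere dense set of its values. If it is also concave, it has one over all its values. An example with eight goods shows that quasi-concavity is not enough.

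\section{Introduction}\label{secintro}

A function $u:X\to\Lambda$, from a partially ordered set to a totally ordered set, is regular quasi-Leontief if each nonempty set $\{x: u(x)\geqslant\lambda\}$ consists of the points which lie above a single point $u^\sharp(\lambda)$. Its efficient points then form a chain, parametrized by the expansion path $u^\sharp$, \cite[Proposition 2.1.12]{blh1}. Along that path one goes through all levels of utility without wasting any good and without ever giving any back.

For a function on a product $X_1\times\cdots\times X_n$ which is quasi-Leontief in each variable separately, the final theorem of Briec, Liang and Horvath, \cite[Theorem 3.1.5]{blh1}, deals with one level: on a product of comprehensive sets, each maximizer dominates an efficient maximizer. For regular functions their argument can be repeated, and it gives a chain of efficient points for any finite set of levels. We ask how far this can be pushed. The answer changes between $n=2$ and $n=3$.

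\medskip\noindent
After reversing the order, this is a question about a growing family of feasible sets: can one choose a Pareto optimal point in each of them so that no coordinate ever decreases? Besides \cite{blh1}, the closest work known to us is that of O'Neill, Samet, Wiener and Winter \cite{osww}, who obtain such paths from a differential equation when the frontiers are smooth and have strictly positive normals. Every frontier point is then efficient, whereas the flat pieces which are typical of Leontief functions are the source of the difficulty here. Lattice methods give isotone selections under complementarity assumptions, \cite{topkis}, which we do not make between the factors. Roth \cite{roth} showed that Pareto optimality, symmetry and individual monotonicity are incompatible for three or more players. His argument compares feasible sets which are not nested; in our problem no finite family of sets is an obstruction. The sequel \cite{blh2} to \cite{blh1} is concerned with a different question, the existence of efficient Nash points.

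\medskip\noindent
Section \ref{secpaths} contains the existence results. A regular function of two factors has an expansion path at all levels up to that of a given point, provided that one factor is complete below that point, Theorem \ref{twofactors}. A continuous isotone function on $[0,1]^N$ has an expansion path over every nowhere dense set of its values, Theorem \ref{nowheredense}, and over all its values if it is concave, Theorem \ref{concave}.\\
Section \ref{secexamples} contains the examples. The main one, Theorem \ref{main}, is a Lipschitz function of three real variables which has an expansion path over a set of levels \emph{if and only if} that set is nowhere dense. In particular it has none over any nondegenerate interval, even if a null set of levels may be skipped. If continuity is dropped, a single increasing sequence of levels can be too much, Proposition \ref{discontinuous}. Finally, Theorem \ref{quasiconcave} gives a continuous quasi-concave function, with three factors and eight goods, which has no expansion path over the set of all its values.

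\section{Expansion paths}\label{secpaths}

We keep the notation of \cite{blh1}. The sets of points below and above $x$ are $\dn(x)$ and $\up(x)$, and $\dn(S)=\bigcup_{x\in S}\dn(x)$. A set $S$ is {\bf comprehensive} if $S=\dn(S)$; its sets of minimal and maximal elements are $\Min(S)$ and $\Max(S)$. An order preserving map is {\bf isotone}. Products carry the coordinatewise order. In $\Real^N$ we write $\one=(1,\cdots,1)$, $\|x\|=\max_i|x_i|$ and $|x|_1=\sum_i|x_i|$. We will use the fact that the infimum of a nonempty chain of $[0,1]^N$ belongs to the closure of that chain.

\subsection{Efficient points and expansion paths}

Let $X=X_1\times\cdots\times X_n$ be a product of partially ordered sets and let $\Lambda$ be totally ordered. Given $u:X\to\Lambda$, put $U_\lambda=\{x\in X: u(x)\geqslant\lambda\}$. We call $u(x)$ the {\bf level} of $x$. A {\bf section} of a subset of $X$ is obtained by fixing all the variables $x_i\in X_i$ but one.

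\begin{defn}[\cite{blh1}] The function $u$ is individually regular quasi-Leontief if every nonempty section of every $U_\lambda$ is of the form $\up(z)$. A point $x$ is efficient if $x\in\Min(U_{u(x)})$.
\end{defn}

Such a function is isotone. Conversely, a continuous isotone function on $[0,1]^n$ is individually regular quasi-Leontief with respect to the $n$ factors $[0,1]$.

\begin{defn} An expansion path over a set $L\subset\Lambda$ is an isotone map $\xi:L\to X$ such that $\xi(\lambda)\in\Min(U_\lambda)$ for all $\lambda\in L$.
\end{defn}

A minimal point of $U_\lambda$ is efficient, so $\xi(L)$ is a chain of efficient points. For $n=1$ the only possibility is $\xi=u^\sharp$. For continuous functions on a cube, chains of efficient points and expansion paths are the same thing.

\begin{lem}\label{basic} Let $u:[0,1]^N\to\Real$ be continuous and isotone.\\
$(1)$ If $\lambda\geqslant u(0)$, then $\Min(U_\lambda)$ is the set of efficient points of level $\lambda$, and each point of $U_\lambda$ dominates one of them.\\
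$(2)$ There is an expansion path over $L\subset[u(0),u(\one)]$ if and only if $L=u(C)$ for some chain $C$ of efficient points.
\end{lem}

{\it Proof:} If $x\in U_\lambda$, a minimizer of $|\cdot|_1$ on the compact set $U_\lambda\cap\dn(x)$ is minimal in $U_\lambda$. If $u(y)>\lambda\geqslant u(0)$, then $y\neq0$ and $ty\in U_\lambda$ for some $t<1$, so $y$ is not minimal in $U_\lambda$. This proves $(1)$. Two comparable efficient points of the same level are equal. Hence $u$ is an order isomorphism from any chain $C$ of efficient points onto $u(C)$, and $(2)$ follows from $(1)$. \hfill$\Box$

\subsection{Products of two partially ordered sets}

No topology is needed here. As in the proof of Tarski's fixed point theorem \cite{tarski}, we take the supremum of all the maps which have half of the required property.

\begin{thm}\label{twofactors} Let $u:X_1\times X_2\to\Lambda$ be individually regular quasi-Leontief. Let $x^\star$ be a point such that every nonempty subset of $\dn(x_2^\star)$ has a least upper bound in $\dn(x_2^\star)$. Then there is an expansion path over $L=\{\lambda\in\Lambda:\lambda\leqslant u(x^\star)\}$ with values in $\dn(x^\star)$.
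\end{thm}

{\it Proof:} We may replace $X_i$ by $\dn(x_i^\star)$. For $\lambda\in L$ let
\[
f_\lambda(a)=\min\{b:(a,b)\in U_\lambda\},\qquad g_\lambda(b)=\min\{a:(a,b)\in U_\lambda\},
\]
whenever these sets are not empty. Both maps reverse the order, and their domains are upward closed. Let $P_\lambda\subset X_2$ be the range of $f_\lambda$.

Let $b=f_\lambda(a)$, so that $g_\lambda(b)\leqslant a$. If $(a',b')\in U_\lambda$ lies below $(g_\lambda(b),b)$, then $(a,b')\in U_\lambda$; hence $b'=b$ and then $a'=g_\lambda(b)$. We have shown that
\begin{equation}\label{concept}
\forall b\in P_\lambda\qquad \big(g_\lambda(b),b\big)\in\Min(U_\lambda)\quad\hbox{and}\quad f_\lambda\big(g_\lambda(b)\big)=b.
\end{equation}
Let $b$ be the supremum of a nonempty family of points $b_i\in P_\lambda$. From $g_\lambda(b)\leqslant g_\lambda(b_i)$ and (\ref{concept}) we get $f_\lambda(g_\lambda(b))\geqslant b_i$ for all $i$. Since also $f_\lambda(g_\lambda(b))\leqslant b$, we have $b=f_\lambda(g_\lambda(b))\in P_\lambda$.

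\medskip\noindent
Consider the isotone maps $L\to X_2$ whose value at each $\lambda$ is in $P_\lambda$. One of them is $\lambda\mapsto f_\lambda(x_1^\star)$. By what precedes, their pointwise supremum $\eta$ is again such a map. Put $\xi(\lambda)=\big(g_\lambda(\eta(\lambda)),\eta(\lambda)\big)$. By (\ref{concept}), it remains to see that the first coordinate of $\xi$ is isotone.

Fix $\mu\in L$ and let $a=g_\mu(\eta(\mu))$. Put $\eta'(\lambda)=f_\lambda(a)$ for $\lambda\leqslant\mu$ and $\eta'(\lambda)=\eta(\lambda)$ for $\lambda>\mu$. Since $f_\mu(a)=\eta(\mu)$, the map $\eta'$ is isotone, and therefore $\eta'\leqslant\eta$. For $\lambda\leqslant\mu$ this gives $(a,\eta(\lambda))\in U_\lambda$, that is $g_\lambda(\eta(\lambda))\leqslant a$. \hfill$\Box$

\subsection{Continuous functions}

A limit of efficient points need not be efficient, so one cannot simply pass to the limit from finite sets of levels. We refine a chain repeatedly instead, and we use a fixed point argument to make sure that no point, once chosen, has to be moved.

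\begin{thm}\label{nowheredense} Let $u:[0,1]^N\to\Real$ be continuous and isotone, let $x^\star\in[0,1]^N$, and let $L\subset[u(0),u(x^\star)]$ be nowhere dense in $\Real$. Then there is an expansion path over $L$ with values in $\dn(x^\star)$.
\end{thm}

{\it Proof:} We may assume that $x^\star$ is efficient, that $L$ is closed, and that $L$ contains $u(0)$ and $u(x^\star)$. Let $E$ be the set of efficient points whose level is in $L$. For $x\in E$ and $\lambda\leqslant u(x)$ let
\[
r(x,\lambda)=\max\{\|x-y\|: y\in U_\lambda\cap\dn(x)\}.
\]
By compactness, $r(x,\lambda)$ decreases to $r(x,u(x))=0$ as $\lambda$ increases to $u(x)$.

A {\bf gap} is a bounded component $g=\,]a_g,b_g[$ of $\Real\setminus L$. By uniform continuity, rounding a point of $U_{b_g}$ down to a sufficiently fine finite grid gives a point of $U_{a_g}$. By Lemma \ref{basic} we can therefore fix a \emph{finite} set $F_g$ of efficient points of level $a_g$ such that each point of $U_{b_g}$ dominates a point of $F_g$.

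A {\bf rule} $R$ assigns a nonempty set $R(x,g)\subset F_g\cap\dn(x)$ to each $x\in E$ and each gap $g$ with $b_g\leqslant u(x)$. Rules are ordered by pointwise inclusion, and there is a largest one. An {\bf $\boldsymbol{(R,\varepsilon)}$-descent} from $x_0$ to $x_\beta$ is a strictly decreasing family $(x_\alpha)_{\alpha\leqslant\beta}$ of points of $E$, indexed by ordinals, such that:

\medskip\noindent
$(a)$ for each $\alpha<\beta$ there is a gap $g$ with $b_g\leqslant u(x_\alpha)$, $r(x_\alpha,b_g)\leqslant\varepsilon$ and $x_{\alpha+1}\in R(x_\alpha,g)$;\\
$(b)$ for each limit ordinal $\alpha\leqslant\beta$, $u(x_\alpha)=\inf_{\gamma<\alpha}u(x_\gamma)$.

\medskip\noindent The pairs $(x_\alpha,x_{\alpha+1})$ are the {\bf steps} of the descent.

\medskip\noindent
$(1)$ {\it For every rule $R$, every $\varepsilon>0$, every $x\in E$ and every $\mu\in L$ with $\mu\leqslant u(x)$, there is an $(R,\varepsilon)$-descent from $x$ to a point of level $\mu$.}

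Suppose that $u(x_\alpha)>\mu$. Since $L$ is nowhere dense, there is a number $\nu\notin L$ with $\mu<\nu<u(x_\alpha)$ and $r(x_\alpha,\nu)\leqslant\varepsilon$. Its gap $g$ satisfies $\mu\leqslant a_g<\nu<b_g\leqslant u(x_\alpha)$, and we take $x_{\alpha+1}\in R(x_\alpha,g)$. At a limit ordinal, the level of the infimum of the preceding points is the infimum of their levels, which is in $L$; we take an efficient point of that level below this infimum. The levels decrease strictly, so the construction stops, and it can stop only at level $\mu$.

\medskip\noindent
$(2)$ {\it There is a rule $R$ such that, whenever $y\in R(x,g)$, there are $(R,\varepsilon)$-descents from $x$ to $y$ for all $\varepsilon>0$.}

For any rule $R$, let $R^*(x,g)$ be the set of those $y\in F_g$ for which such descents exist. By $(1)$ there is an $(R,\varepsilon)$-descent from $x$ to level $b_g$, and one more step, across $g$, leads into $F_g$. As $F_g$ is finite, the same end point occurs for arbitrarily small $\varepsilon$. Thus $R^*$ is a rule. The map $R\mapsto R^*$ is isotone.

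The largest rule satisfies $R^*\subset R$. The intersection of a chain of rules with this property is a rule, again because the $F_g$ are finite, and it has the same property. By Zorn's Lemma there is a minimal rule $R$ with $R^*\subset R$. From $R^{**}\subset R^*$ we get $R^*=R$.

\medskip\noindent
$(3)$ Fix this rule. Let $C_1$ be an $(R,1)$-descent from $x^\star$ to level $u(0)$. Obtain $C_{m+1}$ from $C_m$ by replacing each step by an $(R,\frac1{m+1})$-descent with the same end points; the steps of these descents are the steps of $C_{m+1}$. Then $C_m\subset C_{m+1}$, and $C=\bigcup_mC_m$ is a chain of efficient points. For $\lambda\in L$ let
\[
\xi(\lambda)=\inf\,(C\cap U_\lambda).
\]
This map is isotone and $\xi(\lambda)\in U_\lambda\cap\dn(x^\star)$. If $\lambda\in u(C)$, then $\xi(\lambda)$ is the point of $C$ of level $\lambda$.

Otherwise, $(b)$ and an induction on $m$ show that each $C_m$ has a step $(x,x')$, with gap $g$, such that $a_g=u(x')<\lambda<u(x)$. Since $\lambda\in L$ we have $\lambda\geqslant b_g$. If $y\in U_\lambda$ and $y\leqslant\xi(\lambda)$, then $y\leqslant\xi(\lambda)\leqslant x$ and
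\[
\|\xi(\lambda)-y\|\leqslant\|x-y\|\leqslant r(x,b_g)\leqslant 1/m .
\]
As $m$ is arbitrary, $y=\xi(\lambda)$. We have shown that $\xi(\lambda)\in\Min(U_\lambda)$. \hfill$\Box$

\subsection{Concave functions}

For concave functions one can stay inside closed sets of efficient points. These are defined by an inequality of the kind found in Ekeland's principle \cite{ekeland}.

\begin{thm}\label{concave} Let $u:[0,1]^N\to\Real$ be continuous, isotone and concave. For each $x^\star$ there is an expansion path over $[u(0),u(x^\star)]$ with values in $\dn(x^\star)$.
\end{thm}

{\it Proof:} We may assume that $x^\star$ is efficient; let $\lambda_0=u(x^\star)$. For $t\geqslant0$ let
\[
E_t=\{x: u(x)-u(y)\geqslant t\,|x-y|_1\hbox{ for all } y\leqslant x\}.
\]
This set is closed: if $x^k\to x$ and $y\leqslant x$, apply the inequality to $x^k$ and $y\wedge x^k$. For $t>0$ its points are efficient. Consequently, for $u(0)\leqslant\lambda\leqslant\lambda_0$,
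\[
K_\lambda=\{x\leqslant x^\star: u(x)=\lambda\}\cap E_{(\lambda_0-\lambda)/N}
\]
is a compact subset of $\Min(U_\lambda)$, with $K_{\lambda_0}=\{x^\star\}$. By Tychonoff's Theorem, applied to $\prod_\lambda K_\lambda$, it is enough to find, for any levels $\lambda_0>\lambda_1>\cdots>\lambda_p\geqslant u(0)$, points $x^0\geqslant\cdots\geqslant x^p$ with $x^k\in K_{\lambda_k}$.

Let $x^0=x^\star$ and let $x^k$ minimize $|\cdot|_1$ on $U_{\lambda_k}\cap\dn(x^{k-1})$. Then $u(x^k)=\lambda_k$ by Lemma \ref{basic}. Put $\sigma_k=(\lambda_{k-1}-\lambda_k)/|x^{k-1}-x^k|_1$. Given $y\leqslant x^k$, choose $\alpha\in[0,1[$ with $(1-\alpha)u(y)+\alpha\lambda_{k-1}=\lambda_k$. By concavity, $(1-\alpha)y+\alpha x^{k-1}$ belongs to $U_{\lambda_k}\cap\dn(x^{k-1})$. The choice of $x^k$ gives $(1-\alpha)|x^k-y|_1\leqslant\alpha|x^{k-1}-x^k|_1$, and therefore
\[
(1-\alpha)\,\sigma_k\,|x^k-y|_1\leqslant\alpha(\lambda_{k-1}-\lambda_k)=(1-\alpha)\big(\lambda_k-u(y)\big).
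\]
Hence $x^k\in E_{\sigma_k}$. Taking $y=x^{k+1}$ gives $\sigma_{k+1}\geqslant\sigma_k$, so that
\[
\lambda_0-\lambda_k=\sum_{j=1}^k\sigma_j|x^{j-1}-x^j|_1\leqslant N\sigma_k.
\]
We have shown that $x^k\in K_{\lambda_k}$. \hfill$\Box$

\section{Individually quasi-Leontief functions of three factors}\label{secexamples}

In this section it is convenient to use the variables $y=\one-x$ and $s=1-\lambda$. Upper level sets become comprehensive sets which grow with $s$, and efficient points become their maximal elements. From now on $\dn$ is taken in $\Real^N$.

\subsection{Functions with prescribed efficient points}

\begin{lem}\label{prescribed} Let $s\mapsto M_s\subset[0,1]^N$, $s\in[0,1]$, have a closed graph, with $M_0=\{0\}$ and $\one\in M_1$. Put $D_s=\dn(M_s)$. Assume that for all $s<s'$ there exists $\delta>0$ such that $D_s+\delta\one\subset D_{s'}$. Then
\[
u(x)=1-\min\{s\in[0,1]:\one-x\in D_s\}
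\]
is continuous and isotone on $[0,1]^N$, $u(0)=0$, $u(\one)=1$ and, for $s\in[0,1]$,
\[
U_{1-s}=(\one-D_s)\cap[0,1]^N,\qquad \Min(U_{1-s})=\one-\Max(M_s).
\]
If one can always take $\delta=(s'-s)/2$, then $|u(x)-u(x')|\leqslant2\|x-x'\|$.
\end{lem}

{\it Proof:} For $y\in[0,1]^N$ the minimum $v(y)=\min\{s:y\in D_s\}$ exists, since the graph of $M$ is compact. We have $v(y)\leqslant s$ if and only if $y\in D_s$. This gives the formula for $U_{1-s}$, and it shows that $v$ is isotone and lower semicontinuous. If $v(y)=s<s'\leqslant1$ and $\|y'-y\|\leqslant\delta$, then $v(y')\leqslant s'$. This gives upper semicontinuity and the Lipschitz bound. Clearly $v(0)=0$, and $v(\one)=1$ because $D_s+\delta\one\subset\dn(\one)$ for $s<1$. Finally $\Max(D_s\cap[0,1]^N)=\Max(M_s)$. \hfill$\Box$

\subsection{A Lipschitz function of three variables}

Think of $s$ as time. We first arrange a sequence of moving points, the $k$-th of which appears at time $2^{-k}$, in such a way that they are pairwise incomparable and that their limit is dominated by the youngest. A chain of maximal elements has to follow one of these points, so it cannot be traced back to time $0$. We then replace the $k$-th point by a small copy of the whole configuration, repeated periodically and $2^k$ times faster. This reproduces the obstruction in every interval of time.

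\medskip\noindent For $t\in[0,1]$ let
\begin{align*}
P_0(t)&=(0,\;2-t,\;1+t), & P_2(t)&=(2t,\;2t-4,\;4-4t),\\
P_1(t)&=(0,\;1-5t,\;2+2t), & P_j(t)&=2^{3-j}(2-t)\,(1,-1,0)\quad(j\geqslant3).
\end{align*}
Let $B=[-\frac18,0]\times[-\frac18,\frac18]^2$ and $B_j(t)=P_j(t)+2^{-j}B$. We allow $j=\infty$, with $2^{-\infty}=0$, so that $B_\infty(t)=\{0\}$.

\begin{lem}\label{boxes} Let $i$ be finite and $j\neq i$. If $y\in B_i(t)$ and $z\in B_j(t)$, then $y\not\leqslant z$.
\end{lem}

{\it Proof:} If $i\geqslant3$ and $j\leqslant1$, then $y_1\geqslant2^{3-i}-2^{-i}/8>0\geqslant z_1$. In the other cases let $l=\min\{i,j\}$ and $\Delta=P_i(t)-P_j(t)$. Since $\|y-z-\Delta\|\leqslant2^{-l}/4$, it is enough to find a coordinate of $\Delta$ which is at least $2^{-l}/2$.

\medskip\noindent
$(a)$ If $i=0$, then $\Delta_2\geqslant1$.\\
$(b)$ If $i=1$ and $j\neq2$, then $\Delta_3\geqslant1$. If $i=1$ and $j=2$, then $\Delta_2=5-7t$ and $\Delta_3=6t-2$, and one of these is at least $1$.\\
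$(c)$ If $i=2$ and $j\leqslant1$, then $\Delta_1=2t$ and $\Delta_3\geqslant2-6t$, and one of these is at least $1/2$.\\
$(d)$ If $i,j\geqslant2$, then $\Delta_1+\Delta_3=-\Delta_2=(2^{3-i}-2^{3-j})(2-t)$, a number of absolute value at least $2^{2-l}$. Hence some coordinate is at least $2^{1-l}$. \hfill$\Box$

\bigskip\noindent
Since $P_j(1)=P_{j+1}(0)$, the formula $\gamma\big(2^j(1+t)\big)=P_j(t)$ defines a continuous, piecewise linear curve $\gamma:[1,\infty[\,\to\Real^3$. It tends to $0$ at infinity, $\|\gamma\|\leqslant4$, and $\theta\|\gamma'(\theta)\|\leqslant10$ wherever the derivative exists.

Write $s\in\,]0,1[$ as $s=2^{-l}(1+t)$, with $l\geqslant1$ an integer and $0\leqslant t<1$. Then $2^ks\geqslant1$ if and only if $k\geqslant l$, in which case $\gamma(2^ks)=P_{k-l}(t)$. The largest first coordinate of these points is
\[
\rho(s)=\max\{2t,\,2-t\}.
\]
The function $\rho$ is continuous and piecewise linear on $]0,1[$, with $s|\rho'(s)|\leqslant4$. Fix $0<\varepsilon\leqslant1/40$, and let $\varphi(s)=\varepsilon\min\{s,1-s\}$ and $e_1=(1,0,0)$.

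\medskip\noindent
Let $\mathcal H$ be the set of maps $H$ of period $1$, from $\Real$ to the nonempty compact subsets of $B$, such that:

\medskip\noindent
{\bf (H1)} the graph of $H$ is closed and $H(0)=\{0\}$;\\
{\bf (H2)} each $H(s)$ contains a point whose first coordinate is $0$;\\
{\bf (H3)} if $s<s'$ and $h\in H(s)$, there is $h'\in H(s')$ with $\|h'-h\|\leqslant(s'-s)/2$.

\medskip\noindent For $H\in\mathcal H$ and $s=2^{-l}(1+t)\in\,]0,1[$ put
\begin{equation}\label{defG}
G_k(s)=\gamma(2^ks)+2^{-k}H(2^ks)\quad(k\geqslant l),\qquad G(s)=\{0\}\cup\bigcup_{k\geqslant l}G_k(s).
\end{equation}
We also write $G_\infty(s)=\{0\}$. Then $G_k(s)\subset B_{k-l}(t)$. By Lemma \ref{boxes} these sets are pairwise disjoint; we call $k$ the {\bf index} of the points of $G_k(s)$. From (H1) and $\gamma(\theta)\to0$ we obtain:

\medskip\noindent
{\bf Property (C)} {\it Let $s_m\to s\in\,]0,1[$ and $g_m\to g$, where $g_m\in G(s_m)$ has index $k_m$. If $k_m=k$ for all $m$, then $g\in G_k(s)$. If $k_m\to\infty$, then $g=0$.}

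\begin{lem}\label{selfsimilar} There exists $H\in\mathcal H$ such that
\begin{equation}\label{fixed}
\forall s\in\,]0,1[\qquad H(s)=\varphi(s)\big(G(s)-\rho(s)e_1\big).
\end{equation}
Furthermore, $\|h\|\leqslant5\varphi(s)$ for all $s\in[0,1]$ and all $h\in H(s)$.
\end{lem}

{\it Proof:} The set $\mathcal H$ contains the constant map $\{0\}$. Its defining conditions are preserved by uniform limits for the Hausdorff distance, so it is a complete metric space for the uniform Hausdorff distance. For $H\in\mathcal H$, let $TH$ be the map of period $1$ which is equal to $\{0\}$ at $0$ and to the right hand side of (\ref{fixed}) on $]0,1[$. Since $k\geqslant1$ in (\ref{defG}) and $\varphi\leqslant1$, the operator $T$ divides distances by at least $2$. By Banach's Theorem it is enough to show that $TH\in\mathcal H$ and that it satisfies the stated bound.

The points of $G(s)-\rho(s)e_1$ have norm at most $5$ and a nonpositive first coordinate. Hence the points of $TH(s)$ have norm at most $5\varphi(s)\leqslant1/16$, and they belong to $B$. This bound and Property (C) give (H1), and therefore the compactness of the values. For (H2), choose $k$ such that $\gamma(2^ks)$ has first coordinate $\rho(s)$, and apply (H2) to $H(2^ks)$.

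By cutting $[s,s']$ at the integers, it is enough to check (H3) when $0\leqslant s<s'\leqslant1$. If $s=0$ or $s'=1$, it follows from the bound $5\varphi$. Otherwise let $g\in G(s)$. If $g=0$, take $g'=0$. If $g=\gamma(2^ks)+2^{-k}h$, take $g'=\gamma(2^ks')+2^{-k}h'$, where $h'\in H(2^ks')$ and $\|h'-h\|\leqslant2^k(s'-s)/2$. The points $z=g-\rho(s)e_1$ and $z'=g'-\rho(s')e_1$ satisfy
\[
\|z'-z\|\leqslant\Big(\frac{10}s+\frac12+\frac4s\Big)(s'-s)\leqslant\frac{15}s\,(s'-s).
\]
Since $\varphi(s)\leqslant\varepsilon s$,
\[
\|\varphi(s')z'-\varphi(s)z\|\leqslant5\,|\varphi(s')-\varphi(s)|+\varphi(s)\|z'-z\|\leqslant20\,\varepsilon\,(s'-s),
\]
which is at most $(s'-s)/2$. \hfill$\Box$

\bigskip\noindent
From now on $H$ is the map given by Lemma \ref{selfsimilar}. Isotonicity does not survive the changes of coordinates in (\ref{defG}) and (\ref{fixed}). The following weaker property, which says that all jumps are upward, does.

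\begin{defn} Let $F$ map a nonempty open interval $I$ to subsets of $\Real^3$. A thread of $F$ on $I$ is a map $z:J\to\Real^3$, defined on a dense subset $J$ of $I$, such that:\\
$(1)$ at each $s\in I$ the one-sided limits along $J$ exist, and $z(s-)\leqslant z(s+)$;\\
$(2)$ for each $s\in J$, $z(s)\in\Max\big(F(s)\big)$ and $z(s-)\leqslant z(s)\leqslant z(s+)$.
\end{defn}

If $z$ is a thread of $F$, and if $a:I\to\,]0,\infty[$ and $b:I\to\Real^3$ are continuous, then $az+b$ is a thread of $aF+b$. Threads can also be restricted to open subintervals, and transported by increasing affine changes of the variable $s$.

\begin{lem}\label{zoom} If $H$ has a thread on $I\subset\,]0,1[$, then there is an integer $k\geqslant1$ such that $I\subset[2^{-k},1[$ and $H$ has a thread on $2^kI$.
\end{lem}

{\it Proof:} By (\ref{fixed}), $G$ has a thread $w:J\to\Real^3$ on $I$. By (H2) and the form of $P_0$, each $G(s)$ contains a point whose first coordinate is $0$ and whose other two coordinates are positive. Hence $0$ is not maximal in $G(s)$, and each $w(s)$ has a finite index. Let us see that this index is constant.

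Let $w(s_0)$ have index $k$, and suppose that
\[
J'=\{s\in J: s>s_0\hbox{ and } w(s)\notin G_k(s)\}
\]
is not empty. Let $\sigma=\inf J'$. Put $y=w(s_0)$ if $\sigma=s_0$, and $y=w(\sigma-)$ otherwise. Put $y'=w(\sigma)$ if $\sigma\in J'$, and $y'=w(\sigma+)$ otherwise. In all cases $y\leqslant y'$. By Property (C), $y\in G_k(\sigma)$. The point $y'$ is a limit of points $w(s_m)$ with $s_m\in J'$ and $s_m\to\sigma$. Along a subsequence their indices are constant or tend to infinity, so $y'\in G_{k'}(\sigma)$ for some $k'\neq k$, possibly infinite. This contradicts Lemma \ref{boxes}.

Thus all the $w(s)$ have the same index $k\geqslant1$. It follows that $2^ks\geqslant1$ on $J$, and hence on $I$. Since $w(s)$ is maximal in $G_k(s)$, the map
\[
2^ks\mapsto2^k\big(w(s)-\gamma(2^ks)\big),\qquad s\in J,
\]
is a thread of $H$ on $2^kI$. \hfill$\Box$

\begin{prop}\label{nothread} The map $H$ has no thread on any interval.
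\end{prop}

{\it Proof:} By Lemma \ref{zoom} there is no thread on $]0,\beta[$ for $0<\beta\leqslant1$. By periodicity and restriction, there is none on an open interval which contains an integer. An interval which carries a thread can therefore be translated by an integer into $]0,1[$, and Lemma \ref{zoom} gives a thread on an interval at least twice as long. Repeating this, we obtain a thread on an interval of length greater than $1$. That interval contains an integer, a contradiction. \hfill$\Box$

\begin{thm}\label{main} For every $\eta>0$ there is an individually regular quasi-Leontief function $u:[0,1]\times[0,1]\times[0,1]\to[0,1]$, with $u(0)=0$ and $u(\one)=1$, such that:\\
$(1)$ $|u(x)-u(x')|\leqslant2\|x-x'\|$ and $|u(x)-\min\{x_1,x_2,x_3\}|\leqslant\eta$ for all $x$, $x'$;\\
$(2)$ for every chain $C$ of efficient points, $u(C)$ is nowhere dense.\\
Consequently, $u$ has an expansion path over $L\subset[0,1]$ if and only if $L$ is nowhere dense.
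\end{thm}

{\it Proof:} Choose $\varepsilon\leqslant1/40$ with $5\varepsilon/2\leqslant\eta$, and let $M_s=s\one+H(s)$ for $s\in[0,1]$. By the bound in Lemma \ref{selfsimilar}, $M_s\subset[0,1]^3$. By (H1) and (H3), Lemma \ref{prescribed} applies with $\delta=(s'-s)/2$. It gives an isotone function $u$ with the stated Lipschitz bound, which is therefore individually regular quasi-Leontief. The second inequality in $(1)$ follows from
\[
\dn\big((s-\eta)\one\big)\subset D_s\subset\dn\big((s+\eta)\one\big).
\]
Suppose that $u(C)$ is dense in a nonempty open interval, and let $\xi:u(C)\to C$ be the corresponding expansion path. The map $y(s)=\one-\xi(1-s)$ is isotone and bounded, and $y(s)\in\Max(M_s)$. Hence $y(s)-s\one$ is a thread of $H$ on some interval, contrary to Proposition \ref{nothread}. The last assertion follows from $(2)$, Lemma \ref{basic} and Theorem \ref{nowheredense}. \hfill$\Box$

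\bigskip\noindent
For this function, the levels of a chain of efficient points can have Lebesgue measure as close to $1$ as one wishes, but never measure $1$. Also, every continuous isotone curve of efficient points is constant.

\begin{cor}\label{dichotomy} Let $X=\prod_{i=1}^n[0,1]^{d_i}$, with all $d_i\geqslant1$, and let $L\subset[0,1]$. The following statements are equivalent:\\
$(1)$ every continuous individually regular quasi-Leontief function on $X$ with $u(0)=0$ and $u(\one)=1$ has an expansion path over $L$;\\
$(2)$ $n\leqslant2$, or $L$ is nowhere dense.
\end{cor}

{\it Proof:} That $(2)$ implies $(1)$ follows from Theorems \ref{twofactors} and \ref{nowheredense} and, for $n=1$, from the existence of $u^\sharp$. If $n\geqslant3$, apply the function of Theorem \ref{main} to the first coordinates of the first three factors. The resulting function is individually regular quasi-Leontief, and its efficient points are those of Theorem \ref{main} completed by zeros. \hfill$\Box$

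\subsection{Quasi-concave functions}

The preceding example relies on the efficient points of a level being split into separate pieces. To obtain convex level sets we use a different mechanism. Let $f:[0,1]\to[0,1]$ be given by
\[
f(0)=1,\qquad f(\theta)=\theta/2\quad\hbox{for }\theta>0.
\]
There is no infinite sequence in $[0,1]$ with $\theta_k=f(\theta_{k+1})$ for all $k$: its terms would be positive, so that $\theta_{k+1}=2\theta_k$. This is an infinite regress in the manner of Yablo's paradox \cite{yablo}. We will force chains of maximal elements to compute $f$. The discontinuity of $f$ comes from a compact convex set whose set of maximal elements is not closed, a phenomenon which goes back to Arrow, Barankin and Blackwell \cite{abb}.

\medskip\noindent
Write $\hat a=\max\{a-1,0\}/2$, and define $\hat b$ in the same way. Consider the following sets of points $(a,b,c,d)\in\Real^4_+$:
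\[
\begin{array}{ll}
A_0: & a^2+b\leqslant1,\quad c=d=0;\\[2pt]
A_1: & a^2\leqslant(1-b)(1-c),\quad b\leqslant1,\quad c\leqslant1,\quad d=0;\\[2pt]
A_2: & a^2\leqslant(1-b)(1-c),\quad b\leqslant1,\quad d+\max\{a/2,c\}\leqslant1;\\[2pt]
A_3: & a^2+b\leqslant1,\quad d+\max\{a/2,c\}\leqslant1;\\[2pt]
A_4: & \hat a^2+\hat b\leqslant1,\quad c+d\leqslant1,\quad \hat a+d\leqslant1,\quad \hat b+c^2\leqslant1;\\[2pt]
A_5: & \hat a^2+\hat b\leqslant1,\quad c\leqslant1,\quad d\leqslant1.
\end{array}
\]
They are compact, comprehensive in $\Real^4_+$, and convex; for $A_1$ and $A_2$ one uses the concavity of the geometric mean. Moreover $A_0\subset A_1\subset\cdots\subset A_5\subset[0,3]^4$ and $\dn(A_5)=\one+2\,\dn(A_0)$. The formula
\[
S_{5k-i}=2^{-k-2}\big(\one+\dn(A_i)\big),\qquad k\geqslant1,\quad 0\leqslant i\leqslant5,
\]
therefore defines without ambiguity a sequence $S_0\supset S_1\supset\cdots$ of closed, convex and comprehensive subsets of $\Real^4$. Their intersection is $\dn(0)$, and $S_m=\dn\big(S_m\cap[0,\frac12]^4\big)$. None of the inequalities above involves both $b$ and $d$. Hence:

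\medskip\noindent
{\bf Property (J)} {\it If two points of $S_m$ differ only in $a$, only in $c$, or only in $(b,d)$, then their least upper bound belongs to $S_m$.}

\begin{lem}\label{regress} There is no decreasing sequence $(z^m)_{m\geqslant m_0}$ with $z^m\in\Max(S_m)$ for all $m\geqslant m_0$.
\end{lem}

{\it Proof:} The maximal elements of $A_0$ are the points $p_0(\theta)=(\theta,1-\theta^2,0,0)$, $\theta\in[0,1]$. Fix $\theta$. Let $\kappa=1$ if $\theta=0$ and $\kappa=0$ otherwise, and let $\theta'=f(\theta)=\max\{\theta/2,\kappa\}$. Put $p_0=p_0(\theta)$ and
\begin{align*}
p_1&=(\theta,\,1-\theta^2,\,\kappa,\,0), & p_4&=(1+2\theta',\,3-2\theta'^2,\,\theta',\,1-\theta'),\\
p_2&=(\theta,\,1-\theta^2,\,\kappa,\,1-\theta'), & p_5&=(1+2\theta',\,3-2\theta'^2,\,1,\,1).\\
p_3&=(\theta,\,1-\theta^2,\,\theta',\,1-\theta'),
\end{align*}
Let us see that $p_i$ is the largest element of $A_i\cap\up(p_{i-1})$. It belongs to that set by inspection. For $i\leqslant3$, the inequality $a^2+b\leqslant1$ fixes $a$ and $b$. For $i=1,2$, the inequalities $\theta^2\leqslant\theta^2(1-c)$ and $c\leqslant1$ give $c\leqslant\kappa$. For $i=2,3$, from $c\geqslant\kappa$ we get $d\leqslant1-\theta'$; for $i=3$, from $d\geqslant1-\theta'$ we get $c\leqslant\theta'$. For $i=4$, the inequality $c+d\leqslant1$ fixes $c$ and $d$, and then $\hat a\leqslant\theta'$ and $\hat b\leqslant1-\theta'^2$. For $i=5$, the inequality $\hat a^2+\hat b\leqslant1$ gives $\hat a=\theta'$ and $\hat b=1-\theta'^2$.

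So $p_i$ is the only maximal element of $A_i$ above $p_{i-1}$, and $p_5=\one+2p_0(f(\theta))$. Given a sequence as in the statement, write $z^{5k}=2^{-k-2}\big(\one+p_0(\theta_k)\big)$. Then $\theta_k=f(\theta_{k+1})$ for all large $k$, which is impossible. \hfill$\Box$

\bigskip\noindent
A first consequence is that, without continuity, nothing can be added in general to what one gets by treating the levels one after the other, starting from the top.

\begin{prop}\label{discontinuous} For $L\subset[0,1]$ the following statements are equivalent:\\
$(1)$ every real valued individually regular quasi-Leontief function on a finite product of cubes $[0,1]^{d_i}$, with $u(\one)=1$, has an expansion path over $L$;\\
$(2)$ this holds for the quasi-concave ones on $[0,1]\times[0,1]\times[0,1]^2$;\\
$(3)$ $L$ contains no strictly increasing infinite sequence.
\end{prop}

{\it Proof:} Clearly $(1)$ implies $(2)$. Suppose that $\lambda_0<\lambda_1<\cdots$ are in $L$, and take $a$, $c$ and $(b,d)$ as the three factors. Let $u(\one)=1$. For $x\neq\one$, let $u(x)$ be the largest $\lambda_m$ such that $\one-x\in S_m$, and $-1$ if there is none. Then $U_{\lambda_m}=(\one-S_m)\cap[0,1]^4$, and the only other nonempty upper level sets are $[0,1]^4$ and $\{\one\}$. So $u$ is quasi-concave. By Property (J), the nonempty sections of these sets are compact and closed under $\wedge$, and so they have a smallest element. Thus $u$ is individually regular quasi-Leontief, and by Lemma \ref{regress} it has no expansion path over $L$. We have shown that $(2)$ implies $(3)$.

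Assume $(3)$, and let $u$ be as in $(1)$. If $x$ is in the closure of $U_\lambda$, then the point with components $(x_i+\delta_i\one)\wedge\one$ is in $U_\lambda$ for all $\delta_1,\cdots,\delta_n>0$. The sections of $U_\lambda$ are closed, so we can let the $\delta_i$ tend to $0$ one at a time. Hence $U_\lambda$ is closed. Since $L$ is well ordered by $\geqslant$, we can choose recursively a minimal point $\xi(\lambda)$ of $U_\lambda$ below the point $\inf\big(\{\one\}\cup\{\xi(\mu):\mu\in L,\ \mu>\lambda\}\big)$, which belongs to $U_\lambda$. \hfill$\Box$

\bigskip\noindent
To make the example continuous, the sets must grow strictly, and this could let a chain slide along their frontiers. We prevent sliding by duplicating each good and letting the two copies grow at mutually singular rates.

\begin{thm}\label{quasiconcave} There is a continuous, quasi-concave and individually regular quasi-Leontief function $u:[0,1]^2\times[0,1]^2\times[0,1]^4\to[0,1]$, with $u(0)=0$ and $u(\one)=1$, which has no expansion path over any dense subset of any interval $]1-\beta,1[$, $0<\beta\leqslant1$.
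\end{thm}

{\it Proof:} Let $\tau$ be an increasing homeomorphism of $[0,1]$ with $\tau'=0$ almost everywhere, \cite{salem}. Put $S(s)=S_m$ for $2^{-m-1}\leqslant s<2^{-m}$, $S(0)=\dn(0)$ and $S(1)=\dn(\frac12\one)$. The map $S$ is increasing and its graph is closed. The sets
\[
M_s=\Big\{\Big(z+\frac s2\one,\;z+\frac{\tau(s)}2\one\Big): z\in S(s),\ z\geqslant0\Big\}\subset[0,1]^8
\]
satisfy the hypotheses of Lemma \ref{prescribed} with $\delta=\frac12\min\{s'-s,\tau(s')-\tau(s)\}$. Let $u$ be the resulting continuous function. We have
\[
(y,y')\in D_s\iff\Big(y-\frac s2\one\Big)\vee\Big(y'-\frac{\tau(s)}2\one\Big)\in S(s).
\]
The point on the right is a coordinatewise convex function of $(y,y')$, and $S(s)$ is convex and comprehensive. So $D_s$ is convex and $u$ is quasi-concave. Take as factors the two copies of $a$, the two copies of $c$, and the two copies of $(b,d)$. By Property (J), every nonempty section of $D_s\cap[0,1]^8$ is compact and closed under $\vee$, and so it has a largest element. Thus $u$ is individually regular quasi-Leontief.

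\medskip\noindent
An expansion path as in the statement would give a dense subset $J$ of $]0,\beta[$ and points $z(s)\in\Max\big(S(s)\big)$, $s\in J$, such that both $z(s)+\frac s2\one$ and $z(s)+\frac{\tau(s)}2\one$ are isotone. For points $s=s_0<\cdots<s_p=s'$ of $J$, and for each coordinate $j$, we would then have
\[
z_j(s)-z_j(s')\leqslant\frac12\sum_{i=1}^p(s_i-s_{i-1})\min\Big\{1,\frac{\tau(s_i)-\tau(s_{i-1})}{s_i-s_{i-1}}\Big\}.
\]
The sum is the integral over $[s,s']$ of a step function bounded by $1$. As the mesh tends to $0$, this step function tends to $0$ almost everywhere, since $\tau'=0$ almost everywhere. By dominated convergence $z(s)\leqslant z(s')$. Choosing one point of $J$ in $[2^{-m-1},2^{-m}[$ for each large $m$, we obtain a sequence which contradicts Lemma \ref{regress}. \hfill$\Box$

\bigskip\noindent{\bf Remark.} By Corollary \ref{dichotomy}, the number of factors in Theorem \ref{quasiconcave} cannot be reduced. We do not know the smallest possible number of goods; it lies between three and eight.

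\end{document}
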